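# Slow, Randomly Initialized Sensors: Uniformly Stable Time Encoding of Videos and Well-Spread Low-Rank Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam, Scholefield and Vetterli gave a spike count under which integrate-and-fire time encoding machines determine known mixtures of $J$ signals with $K$ coefficients each. Their guarantee concerns randomly drawn inputs and exact spike times. We give one that covers all inputs below an amplitude bound simultaneously and tolerates timing errors.

The inputs are periodic bandlimited signals or sums of Nyquist-spaced sincs. The initial integrator values are random and known, and each machine's guaranteed firing rate is counted only up to a logarithmic factor below the Nyquist rate. With high probability, a count of $(1+\epsilon)JK$ determines every input whose amplitude is at most a fraction $\mu_0(\epsilon)$ of the bias. A count of $(2+\epsilon)JK$ allows the fraction $1-\epsilon$. At count $\rho JK$, timing errors are amplified by at most $4(2/\sigma)^CK^{C/\rho}$, where $C=C(\epsilon)$ and $\sigma>0$ measures the spread of the mixing matrix. For periodic inputs and random mixing matrices, growth of order $K^{c/\rho}$ is unavoidable. The same counts give polynomial stability for periodic bandlimited videos on sufficiently fine uniform pixel grids.

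## I. Introduction

A crowd of people who each glance at a scene once in a while will miss very little, provided they do not all look away together. Event-based sensing rests on the same idea: many sensors that fire rarely, and at different moments, can replace a few fast ones.

Adam, Scholefield and Vetterli [1] made this precise for time encoding machines (TEMs). When the inputs are known mixtures of $J$ signals with $K$ coefficients each, their main theorem asks for little more than $JK$ useful spikes. However, the input itself decides when the machines fire. A guarantee for a random input leaves room for inputs that drive the machines into an uninformative pattern. It also gives no bound on the effect of timing errors.

We address both questions for large populations of slow machines with random, known initial values. First, we show that one draw of these values stably encodes *all* inputs that are small relative to the bias, at a count within a factor $1+\epsilon$ of $JK$. The permitted ratio of amplitude to bias does not depend on $J$, $K$ or the number of machines. Twice that count handles amplitudes almost as large as the bias.

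We then treat videos on finely oversampled uniform grids, to which the theorem of [1] does not apply. Finally, we show that our noise exponent has the right order for random mixing, and that the count of [1] cannot ensure recovery of all inputs.

## II. Background

**Definition 1.** A TEM with parameters $\kappa,\delta,\beta>0$ and input $y$ has a state with derivative $(y+\beta)/\kappa$. Whenever the state reaches $\delta$, the machine emits a *spike* and the state jumps to $-\delta$.

One machine determines a bandlimited input if it fires above the Nyquist rate [4]. Several machines with a common input can share this rate [5]. Mixed inputs were introduced in [6].

The closest earlier result is Theorem 1 of [1]. It assumes random coefficients, known initial values, and a mixing matrix in which any $J$ rows are independent. If machine $i$ emits $n_i$ spikes, it asserts exact recovery when
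$$\sum_i\min(n_i,K)>JK.\tag{1}$$
Corollary 1 of [2] allows equality. The follow-up [3] notes that oversampled uniform pixel grids violate the assumption on the rows, and studies them by simulation.

Robustness of a single machine is studied in [7], [8], and time encoding with analog mixers in [9]. Thao and Miśkowicz [10] analyse iterative least-squares decoding for the mixed model. Bass and Gröchenig [11] prove sampling inequalities for independent random points, with a logarithmic excess of samples. We know of no earlier stability bound for all mixed inputs near the count $JK$ when each machine fires far below the Nyquist rate.

Our proof borrows three ideas. Covering a signal class under random dither is familiar from quantized sensing [12]. Describing a solution by a few of its constraints is the sample compression argument [13]. The weak-type estimate for logarithmic derivatives is classical [14]. We prove the versions that we use.

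## III. Problem Setup

Fix $0<\epsilon\le1/10$. We measure time in Nyquist intervals and write $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. There are $I$ machines with known parameters $\kappa_i,\delta_i,\beta_i$.

**(A1)** The input is $y(t)=Ax(t)$, where $A\in\mathbb R^{I\times J}$ is known and has rank $J$. The components of $x$ all belong to one of two $K$-dimensional spaces:

- the real trigonometric polynomials of odd period $K$ and degree at most $(K-1)/2$, or
- the real span of $\operatorname{sinc}(t-2\epsilon K-k)$, $k=1,\dots,K$.

We denote the resulting $JK$-dimensional space of inputs by $\mathcal Y$.

**(A2)** The input is *admissible*: $|y_i(t)|\le\mu\beta_i$ for all $i$ and $t$, where $0<\mu\le1-\epsilon$.

**(A3)** The machines run on $[0,T]$, with $T=(1+4\epsilon)K$. Their initial values are independent, uniform on $[-\delta_i,\delta_i)$, and known to the decoder.

Put $\lambda_i=\beta_i/(2\kappa_i\delta_i)$. From now on we divide $y_i$ and row $i$ of $A$ by $\beta_i$. The symbol $\|\cdot\|$ denotes the supremum norm, so admissibility reads $\|y\|\le\mu$. Capital letters denote primitives, as in $Y(t)=\int_0^ty$. The $\ell$th spike time $t_{i\ell}$ of machine $i$ solves
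$$\phi_i(t):=u_i+\lambda_i\bigl(t+Y_i(t)\bigr)=\ell,\tag{2}$$
where the $u_i$ are independent and uniform on $[0,1)$.

The *phase* $\phi_i$ has slope between $(1-\mu)\lambda_i$ and $(1+\mu)\lambda_i$. We call $N_i=(1-\mu)\lambda_iK$ the *guaranteed count* of machine $i$. It need not be an integer.

**Definition 2.** An admissible input is *$\Gamma$-stably encoded* if its spike times in $[0,T]$ satisfy
$$\|z\|\le\Gamma\max_{i,\ell}|Z_i(t_{i\ell})|\qquad\text{for all }z\in\mathcal Y.\tag{3}$$

Such an input is determined by its spikes: if $y'$ has the same spikes as $y$, apply (3) to $z=y-y'$.

## IV. Known Low-Rank Factorization: Stable Recovery of All Inputs

### A. Conditions for stable reconstruction

For $R\ge1$, define the oversampling factor $\rho$ by
$$\sum_{i=1}^I\min(N_i,K/R)=\rho JK.\tag{4}$$
Give machine $i$ the weight $w_i=\min(N_i/K,1/R)$, and let $E$ be the range of $A$. The *spread* of $A$ at level $\eta\in(0,1)$ is
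$$\sigma=\min\Bigl\{\max_{i\in\mathcal S}|v_i|:\ v\in E,\ \|v\|=1,\ \sum_{i\in\mathcal S}w_i>\eta\sum_iw_i\Bigr\}.$$
This is an erasure-robustness constant in the spirit of [15]. It is positive if any $J$ rows of $A$ are independent, $\rho\ge1$ and $R\ge1/\eta$, because each eligible set $\mathcal S$ then has more than $J$ elements.

**Theorem 1.** *There are $C,\eta,\mu_0>0$, depending only on $\epsilon$, with the following property. Assume (A1)–(A3), $\sigma>0$, and*
$$\log\Gamma\le R\le\epsilon K,\qquad\text{where }\ \Gamma=(2/\sigma)^CK^{C/\rho}.$$
*Then each of the following holds with probability at least $1-K^{-J}$ over the initial values.*

*(a) If $\rho\ge1+\epsilon$ and $\mu\le\mu_0$, all admissible inputs are $\Gamma$-stably encoded.*

*(b) If $\rho\ge2+\epsilon$, all admissible inputs are $\Gamma$-stably encoded.*

*(c) If $\rho\ge1+\epsilon$, any one admissible input, fixed in advance, is $\Gamma$-stably encoded.*

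The proof is in Appendices A and B.

### B. Reconstruction algorithm

Suppose that we observe times $\tilde t_{i\ell}$ with $|\tilde t_{i\ell}-t_{i\ell}|\le\Delta$. Choose any admissible $\hat y$ such that
$$\bigl|\tilde t_{i\ell}+\hat Y_i(\tilde t_{i\ell})-(\ell-u_i)/\lambda_i\bigr|\le2\Delta\qquad\text{for all }i,\ell.$$
This is a convex feasibility problem. The functions $t+Y_i(t)$ and $t+\hat Y_i(t)$ are 2-Lipschitz. Hence $y$ is feasible, and $|\hat Y_i-Y_i|\le4\Delta$ at the true spike times. By (3),
$$\|\hat y-y\|\le4\Gamma\Delta.\tag{5}$$

### C. Interpretation

1. *The count in (a) is nearly optimal.* Inequality (3) needs at least $JK$ spikes. Machine $i$ never emits more than $\lfloor u_i+(1+\mu)\lambda_iT\rfloor$ spikes, a number with mean $(1+\mu)\lambda_iT$. The proof gives $\mu_0\le\epsilon$. If $\rho=1+\epsilon$ and no machine exceeds the cap in (4), the expected worst-case total is therefore $(1+O(\epsilon))JK$.

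2. *Admissible inputs can move the spikes far.* Even in (a), an input can displace spikes by order $\mu K$ Nyquist intervals. The sampling pattern is not a small perturbation of a fixed one.

3. *Random matrices are well spread.* Take identical machines and independent entries of $A$, uniform on $[-1,1]$. For $\|x\|=1$, we have $\|Ax\|\le J$, and a row $a$ satisfies $|a^\top x|<\eta/2$ with probability at most $\eta/2$. Slabs have VC dimension $O(J)$, so $\sigma\ge\eta/(2J)$ with probability $1-e^{-cI}$ once $I\ge C'J$. The hypothesis on $R$ can then be met, with no machine above the cap, when $I/(\rho J)$ and $K$ exceed $C'\log(2JK)$.

Theorem 1 strengthens the conclusion of [1] under additional hypotheses. It does not imply the almost-sure statement at the exact count (1). Its constants are far from practical values.

## V. Videos with Two Spatial Dimensions

Let $\mathcal Y$ now consist of the real trigonometric polynomials $y(s_1,s_2,t)$ with odd periods $M_1,M_2,K$, of degree less than half the period in each variable. Put $J=M_1M_2$.

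For an integer $L$, we place a machine at each point of $(\mathbb Z/L)^2$ in one spatial period. There are $I=L^2J$ machines, with biases normalized to one. The norms in $\|y\|\le\mu$ and in (3) are now taken over continuous space and time.

A video can be concentrated on a small part of the image, so its spread can be tiny. Localizing the proof in space removes $\sigma$ from the result.

**Theorem 2.** *There are $C,\mu_0>0$, depending only on $\epsilon$, with the following property. Assume (A3), $0<\mu\le1-\epsilon$, and*
$$\min(L^2,M_1,M_2,K)\ge C\log(2JK).$$
*Suppose that $N_i\ge\rho K/L^2$ for every pixel, where either (a) $\rho=1+\epsilon$ and $\mu\le\mu_0$, or (b) $\rho=2+\epsilon$. Then, with probability at least $1-1/(JK)$, all admissible videos are $(JK)^C$-stably encoded.*

The required total count is $\rho JK$ for every such grid. Refining the grid thus lowers the required rate per pixel without worsening the error bound. The proof is in Appendix B.

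## VI. Limits of Recovery

The factor $K^{C/\rho}$ has a concrete cause: an input can steer the phases so that all machines pause together.

**Theorem 3.** *Fix $J$, $\rho\ge1$ and $0<\mu\le1/2$. Assume (A1)–(A3) with periodic inputs. Take $I\ge\log^2K$ identical machines with $\sum_iN_i=\rho JK$. Let the entries of $A$ be uniform on $[-1,1]$, independent of each other and of the initial values.*

*With probability tending to one as $K\to\infty$, there are distinct admissible $y,y'$ with equal spike counts in every channel, whose corresponding spike times differ by at most $K^{-1/(250\rho)}\|y-y'\|$.*

The proof is in Appendix C. No decoder can distinguish these inputs under timing errors of that size. Combining this with (5), in this model and in cases (a) and (b) of Theorem 1, the best worst-case noise amplification is $K^{\Theta(1/\rho)}$ as $K\to\infty$. The constants in the exponent depend only on $\epsilon$.

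Next, the cap in (4) cannot be raised to the cap $K$ of (1) in parts (a) and (c).

**Proposition 4.** *Take periodic inputs, $K\ge3$, and $I=2J-1$ machines with $\lambda_i=\lambda=(K-2)/K$. For every $A$ of rank $J$, every $\mu$ and all initial values, some nonzero admissible input has the same spikes as the zero input.*

*Proof.* For $v,v'\in\mathbb R^J$, the function
$$X(t)=\sin(\pi t/K)\,(v\cos\pi\lambda t+v'\sin\pi\lambda t)$$
has period $K$, degree at most $(K-1)/2$, and $X(0)=0$. Let $a_i^\top$ be row $i$ of $A$. Choose $(v,v')\neq0$ solving the $2J-1$ equations $a_i^\top(v\cos\pi u_i-v'\sin\pi u_i)=0$. Then $a_i^\top X$ vanishes at every time $(\ell-u_i)/\lambda$. By (2), a small multiple of $A\,dX/dt$ fires at exactly these times. ∎

Here the left side of (1) is at least $(2J-1)(K-2)$, which is close to $2JK$ for large $J$ and $K$. A few fast machines can thus fail with almost twice the count at which many slow ones succeed.

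## VII. Conclusion

With random, known initial values, sufficiently many slow TEMs stably encode all weakly modulated inputs at nearly one spike per degree of freedom. We proved this for well-spread mixtures and for periodic bandlimited videos on fine grids. It remains open whether the count $(1+\epsilon)JK$ suffices for all strongly modulated inputs, and whether the factor $R$ must grow with $K$.

## Appendix A. Local Estimates

Put $\alpha=\epsilon/100$ and $\gamma=\alpha^2/2$. The symbol $C_0$ denotes constants that depend only on $\epsilon$ and may change between occurrences. The integer $r$ is always larger than such a constant.

Let $\mathcal T_r$ be the space of real trigonometric polynomials of period $P=2(1+\alpha)r$ and degree at most $n=\lfloor(1+\alpha)(1+2\alpha)r\rfloor$. Then
$$\dim\mathcal T_r\le2(1+4\alpha)r.$$

**Lemma 1.** *Let $\nu\le3$. There is a linear map $Q$ from the bounded real functions on $\mathbb R^\nu$ with spectrum in $[-(1+\alpha)\pi,(1+\alpha)\pi]^\nu$ into $\mathcal T_r^{\otimes\nu}$ such that $\|Qf\|\le\|f\|$ and*
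$$|Qf-f|\le e^{-\gamma r}\|f\|\quad\text{on }[-r-1,r+1]^\nu.$$

*Proof.* Let $k=2\lfloor\alpha(\alpha r-1)/2\rfloor$, and let $\psi$ be the probability density proportional to $\operatorname{sinc}^k(\alpha t/k)$. Its spectrum lies in $[-\alpha\pi,\alpha\pi]$. Since $\operatorname{sinc}x\ge2/\pi$ for $|x|\le1/2$, its mass on $|t|\ge\alpha r-1$ is at most
$$(\pi/2)^k\int_{|x|\ge1}(\pi|x|)^{-k}dx\le2^{1-k}.$$

Let $\chi$ be the $\nu$-fold tensor power of $\psi*1_{[-P/2,P/2]}$. Its translates by $P\mathbb Z^\nu$ form a nonnegative partition of unity. Define $Qf$ as the $P$-periodization of $f\chi$, so that $\|Qf\|\le\|f\|$.

The spectrum of $f\chi$ lies in $[-(1+2\alpha)\pi,(1+2\alpha)\pi]^\nu$, so $Qf\in\mathcal T_r^{\otimes\nu}$. On the stated cube, $1-\chi\le\nu2^{1-k}$. Hence $|Qf-f|\le2(1-\chi)\|f\|\le e^{-\gamma r}\|f\|$. ∎

Divide $[-r,r)^\nu$ into $q^\nu$ equal cubic cells. A *$q$-grid* has one point in each cell, all at the same offset from the lower corner. The coordinates of the offset must be multiples of $e^{-\gamma r}$. There are at most $(3re^{\gamma r})^\nu$ such grids.

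**Lemma 2.** *Let $\nu\in\{1,3\}$, $0<b<1$ and $q\in\mathbb N$. There is $S=S(\epsilon,b,q)$ with the following property. Suppose that $\|f\|\le1$, that $f$ has spectrum in $[-2\pi,2\pi]^\nu$, and that $|f(x_0)|\ge b$ for some $x_0\in[-1,1]^\nu$. Then, for every integer $r_0\ge C_0$, there are $r\in\{2r_0,4r_0,\dots,2^Sr_0\}$ and a $q$-grid on which $|f|\ge e^{-\gamma r/7}$.*

*Proof.* Put $F=\log(1/|f|)\ge0$. For a Euclidean unit vector $v$, the function $f_v(t)=f(x_0+tv)$ has exponential type at most $4\pi$. Bernstein's inequality gives $|f_v'(t)|\le4\pi e^{4\pi|\operatorname{Im}t|}$. With $a=b/40$ and $\mathbf j=\sqrt{-1}$, it follows that $|f_v(\mathbf ja)|\ge b/2$.

The function $e^{4\pi\mathbf jt}f_v(t)$ is bounded in the upper half-plane. Poisson's inequality at $\mathbf ja$ yields
$$\int_{\mathbb R}\frac{F(x_0+tv)}{1+t^2}\,dt\le\frac\pi a\bigl(\log(2/b)+4\pi a\bigr).\tag{6}$$

Let $\bar F_r$ be the mean of $F$ on $[-r,r]^\nu$. Polar coordinates about $x_0$ give
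$$\bar F_r/r\le C_0r^{-2}\operatorname{avg}_v\int_0^{4r}F(x_0+tv)\,dt.$$
The sum of $r^{-2}$ over the listed radii with $4r\ge t$ is at most $C_0/(1+t^2)$. By (6), $\sum_r\bar F_r/r$ is therefore at most a constant $C_b$ independent of $S$ and $r_0$. Some listed radius has $\bar F_r\le C_br/S$.

Take $S\ge8q^\nu C_b/\gamma$. Averaging over real offsets gives one for which the sum of $F$ over the $q^\nu$ points is at most $\gamma r/8$. Rounding this offset down changes $f$ by at most $6\pi e^{-\gamma r}$, again by Bernstein's inequality. Finally, $e^{-\gamma r/8}-6\pi e^{-\gamma r}\ge e^{-\gamma r/7}$. ∎

For $p\in\mathcal T_r$, write $\omega(t)=e^{2\pi\mathbf jt/P}$ and $\omega(t)^np(t)=\tilde p(\omega(t))$. The algebraic polynomial $\tilde p$ has degree at most $4r$. Given a timing tolerance $0<\xi<1$, put $h=4\pi\xi/P$ and
$$c_j(p,t)=\frac{h^j\,\tilde p^{(j)}(\omega(t))}{j!},\qquad B_p(t)=\Bigl(\sum_{j\ge1}|c_j(p,t)|^2\Bigr)^{1/2}.$$
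If $|t'-t|\le\xi$, then $|\omega(t')-\omega(t)|\le h/2$. Taylor's formula and the Cauchy–Schwarz inequality give
$$|p(t)|\le|p(t')|+B_p(t).\tag{7}$$

**Lemma 3.** *Let $p\in\mathcal T_r$.*

*(i) Let $t$ be uniform on $[-r,r)\cap(\mathbb Z/L)$, or on $[-r,r)$, in which case put $L=\infty$. Except with probability $12/L+C_0q^{-1/2}$, we have $|p(t')|\le e^{\gamma r/8}|p(t)|$ whenever $|t'-t|\le2r/q$.*

*(ii) For $u>0$, the set $\{t\in[-r,r]:B_p(t)>u|p(t)|\}$ has measure at most $C_0r\xi(1+1/u)$.*

*Proof.* We may assume $p\ne0$. Let $\zeta_1,\dots,\zeta_k$ be the zeros of $\tilde p$, where $k\le4r$. A disc of radius $x$ meets the unit circle in an arc of normalized length at most $x$.

(i) Since $\log(1+x)\le\sqrt x$,
$$\log\frac{|p(t')|}{|p(t)|}\le\sqrt{2\pi/q}\,\sum_j|\omega(t)-\zeta_j|^{-1/2}.$$
An arc corresponds to at most two intervals of $[-r,r)$. Therefore $\Pr(|\omega(t)-\zeta_j|\le x)\le2x+1/(Lr)$.

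Discard the event that one of these distances is at most $1/(Lr)$, which has probability at most $12/L$. On its complement, each distance is at most $x$ with probability at most $3x$. Each summand thus contributes at most $\int_0^\infty\min(1,3/s^2)\,ds<4$ to the expectation. Markov's inequality proves (i).

(ii) We claim that for $H>0$, outside a subset of the circle of normalized measure $7kH$,
$$\sum_j|\omega-\zeta_j|^{-2}\le H^{-2}\quad\text{and}\quad|\tilde p'(\omega)/\tilde p(\omega)|\le H^{-1}.\tag{8}$$
We may assume $kH\le1$. For the first bound, discard the points within $H$ of a zero, a set of measure at most $kH$. On the rest, the sum has integral at most $2k/H$. Markov's inequality removes at most a further $2kH$.

For the second bound, on the circle we have $2\omega\tilde p'/\tilde p=k-F_1+\overline{F_2}$, where
$$F_1=\sum_{|\zeta_j|\ge1}\frac{\zeta_j+\omega}{\zeta_j-\omega},\qquad F_2=\sum_{|\zeta_j|<1}\frac{1+\bar\zeta_j\omega}{1-\bar\zeta_j\omega}.$$
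Both functions have nonnegative real part in the disc, and $F_1(0)+F_2(0)=k$. For $a>0$, the bounded harmonic function $\operatorname{Re}\bigl(F_l/(F_l+a)\bigr)$ is nonnegative, and is at least $1/2$ where $|F_l|\ge a$. By the mean value property, that set has measure at most $2F_l(0)/a$. Taking $a=1/(2H)$ removes at most $4kH$ and proves the claim.

Apply $\log|1+x|\le\operatorname{Re}x+|x|^2/2$ to each factor of $\tilde p$. Under (8), this gives $|\tilde p(\omega+x)|\le e^{3/2}|\tilde p(\omega)|$ for $|x|=H$. If $H\ge h$, Parseval's identity then gives $B_p\le5(h/H)|p|$. Choose $H=h(1+5/u)$. The exceptional times have measure at most $7kHP\le112\pi r\xi(1+5/u)$. ∎

The next lemma says that a $d$-dimensional family is unlikely to be small *near* substantially more than $d$ random times. Being small somewhere in an interval is not a convex condition, so we first replace it by a random linear test.

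**Lemma 4.** *Mark channels independently, channel $i$ with probability $m_i$, and put $m=\sum_im_i$. Give the marked channels independent times $t_i\in[-r,r]$, with densities at most $1/(\epsilon r)$.*

*Let $V$ be a real vector space of dimension at most $d\le(1-2\alpha)m$, with linear maps $p\mapsto p_i\in\mathcal T_r$. Let $\mathcal P\subset V$ be defined by $q'$ non-strict linear inequalities. Let $\tau>0$, and suppose that*
$$\sum_i\frac{m_i}{m}\cdot\frac{|\{t\in[-r,r]:|p_i(t)|\le2\tau\}|}{2r}\le\xi\qquad\text{for all }p\in\mathcal P.\tag{9}$$
*Let $\mathcal B$ be the event that at least $(1-\alpha)m$ channels are marked and that some $p\in\mathcal P$ satisfies $\min_{|t-t_i|\le\xi}|p_i(t)|\le\tau$ for all marked $i$. There is $C_1=C_1(\epsilon)\ge1$ such that, if $C_1\xi\le1$,*
$$\Pr(\mathcal B)\le2^{q'+1}e^{17m}(C_1\xi)^{(1-2\alpha)m-d}.$$

*Proof.* Take complex variables $G_{ij}$ whose real and imaginary parts are independent standard normals, independent of the marks and times. For marked $i$, define the linear functional
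$$\Lambda_ip=\frac2\alpha\operatorname{Re}\sum_{j\ge1}G_{ij}\,c_j(p_i,t_i).$$
Given $t_i$, it has the law of $(2/\alpha)B_{p_i}(t_i)G$, with $G$ a real standard normal. Say that $i$ *passes* for $p$ if it is marked and
$$|p_i(t_i)|\le\tau+|\Lambda_ip|.$$

Condition on marks and times in $\mathcal B$, and fix a witness $p$. By (7), a marked channel fails with probability at most $\Pr(|G|<\alpha/2)\le\alpha/2$. With probability at least $1/2$, at most a fraction $\alpha$ of them fail. Hence $\Pr(\mathcal B)\le2\Pr(\mathcal B')$, where $\mathcal B'$ is the event that at least $(1-2\alpha)m$ channels pass for some $p\in\mathcal P$.

Next consider a deterministic $p\in\mathcal P$. A passing channel satisfies
$$|p_i(t_i)|\le2\tau\quad\text{or}\quad|p_i(t_i)|<2|\Lambda_ip|.$$
Use (9) for the first alternative and Lemma 3(ii), with $u=\alpha/(4|G|)$, for the second. The passing probabilities then sum to at most $C_1\xi m$. By independence, at least $k$ channels of any given set pass with probability at most
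$$(C_1\xi m)^k/k!\le e^m(C_1\xi)^k.\tag{10}$$

On $\mathcal B'$, let $s_i\in\{\pm1\}$ be the sign of $\Lambda_i$ at a witness. Add to $\mathcal P$ the inequalities $\pm p_i(t_i)\le\tau+s_i\Lambda_ip$ for the passing channels. The resulting polyhedron is nonempty. It therefore contains an affine subspace obtained by turning at most $d$ of its inequalities into equations, namely a minimal face.

Let $p^*$ be the point of this subspace of least norm, for a fixed Euclidean norm on $V$. Then $p^*\in\mathcal P$, and all those channels pass for $p^*$.

We take a union bound over descriptions of $p^*$. A description consists of a subset of the $q'$ original inequalities, a set $\mathcal C$ of at most $d$ channels, and a subset of the four possible equations for each channel in $\mathcal C$.

Fix a description. The channels in $\mathcal C$ are all marked with probability $\prod_{i\in\mathcal C}m_i$. Their times and Gaussian variables determine $p^*$, which is thus independent of the other channels. At least $(1-2\alpha)m-d$ of those must pass. Now apply (10), and sum using
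$$\sum_{\mathcal C}\prod_{i\in\mathcal C}16m_i\le e^{16m}.\qquad∎$$

## Appendix B. Proofs of Theorems 1 and 2

### Proof of Theorem 1

The constant $\xi=\xi(\epsilon)$ is chosen in Step 4. Given $\xi$, set
$$\theta=\epsilon\xi/2,\qquad\mu_0=\theta/2,\qquad\eta=\xi/2,\qquad b=\alpha\epsilon^2/28.$$
Choose $q$ so that the term $C_0q^{-1/2}$ in Lemma 3(i) is at most $\xi/6$, and take $S$ from Lemma 2. For a sufficiently large $C_3(\epsilon)$, put
$$r_0=\bigl\lceil C_3\bigl(\log(2/\sigma)+\rho^{-1}\log K\bigr)\bigr\rceil.$$
Finally, choose $C$ so that $\log\Gamma\ge4\cdot2^Sr_0$.

A *window* is an interval $W=[t_-,t_-+2r]$ with integer centre and $r\in\{2r_0,\dots,2^Sr_0\}$, whose closed 1-neighbourhood $W^+$ lies in $(0,T)$. We apply Appendix A with the centre as origin. For each window, put
$$m_i=2rw_i\le\tfrac12,\qquad m=2\rho Jr,\qquad V=E\otimes\mathcal T_r,\qquad\tau=2e^{-\gamma r}.$$
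The dimension $d$ of $V$ satisfies
$$d\le(1+13\alpha)m/\rho.\tag{11}$$

**Step 1: covering the inputs.** On $W$, write $Y(t)=Y(t_-)+U(t)$. We construct a set $\mathcal N_1$ of vectors and a set $\mathcal N_2$ of increments of admissible inputs. They will approximate $Y(t_-)$ and $U$, respectively, within $\theta$.

In a $k$-dimensional normed space, a ball of radius $a$ is covered by $(1+2a/a')^k$ balls of radius $a'$. Since $Y(t_-)\in E$ has norm at most $T$, we can take $|\mathcal N_1|\le(5T/\theta)^J$.

The increments are $\mu$-Lipschitz paths in $E$ starting at zero. For $a>0$, they split into at most
$$5^{8J\mu r/a}\tag{12}$$
classes of diameter at most $a$. To see this, sample a path at steps of length $a/(4\mu)$ and approximate the samples successively within $a/4$. Each sample lies within $a/2$ of the preceding approximation, which leaves $5^J$ choices. Paths with the same approximations are within $a$ of each other.

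In case (a), take $a=\theta$ and one representative of each class. In case (c), take the single increment of the given input.

In case (b), first take $a=1$. By Lemma 1, $U$ is within $2re^{-\gamma r}\le\theta/4$ of $\int_{t_-}^tQy$, and these approximants lie in a space of dimension at most $d$. The approximants from one class lie in a ball of radius 3. Covering it by $(25/\theta)^d$ balls of radius $\theta/4$ splits the class into parts of diameter at most $\theta$. Thus
$$|\mathcal N_2|\le\begin{cases}5^{5m}&\text{in (a) and (c)},\\ 5^{5m}\bigl(50/(\epsilon\xi)\bigr)^d&\text{in (b)}.\end{cases}\tag{13}$$

**Step 2: independent marks.** Fix $v\in\mathcal N_1$ and put $l_i=2r(1-\mu)\lambda_i\ge m_i$. Consider the offsets
$$\{\ell-u_i-\lambda_i(t_-+v_i):\ell\in\mathbb Z\}\cap(0,l_i].$$
Using auxiliary randomness, independent across channels, select at most one offset, each with probability $m_i/l_i$. This is possible because $m_i\le\min(l_i,1/2)$ implies $\lceil l_i\rceil m_i/l_i\le1$.

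Mark $i$ if an offset is selected. Since $u_i$ is uniform, this has probability $m_i$, and the selected offset $o_i$ is uniform on $(0,l_i]$. By Chernoff's bound, fewer than $(1-\alpha)m$ channels are marked with probability at most $e^{-\alpha^2m/2}$. This event does not involve $\mathcal N_2$.

For $\tilde U\in\mathcal N_2$, define $t_i\in W$ by
$$\lambda_i\bigl(t_i-t_-+\tilde U_i(t_i)\bigr)=o_i.$$
Its density is at most $2\lambda_i/l_i\le1/(\epsilon r)$, as Lemma 4 requires.

Suppose that $(v,\tilde U)$ approximates an admissible input. The true phase $\phi_i(t_i)$ is then within $2\theta\lambda_i=\epsilon\xi\lambda_i$ of an integer, and its slope is at least $\epsilon\lambda_i$. Therefore *each marked channel has a true spike in $W^+$ within $\xi$ of $t_i$.*

**Step 3: polyhedra.** A $1/2$-net of the dual unit ball of $E$ gives at most $5^J$ functionals $\varphi$ of norm at most one, with $\max_\varphi|\varphi(v)|\ge\|v\|/2$. For each $\varphi$, each $q$-grid, and each choice of signs $s_g$, let
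$$\mathcal P=\{p\in V:s_g\varphi(p(g))\ge e^{-\gamma r/4}\text{ at all grid points }g\}.$$

We verify (9). Fix $p\in\mathcal P$. Choose $i$ with probability $m_i/m$ and, independently, $t$ uniformly in $W$. Let $g$ be the grid point in the cell of $t$.

By the definition of $\sigma$, we have $|p_i(g)|\ge\sigma e^{-\gamma r/4}$ except with probability $\eta$. By Lemma 3(i), except with total probability at most $\xi$,
$$|p_i(t)|\ge\sigma e^{-3\gamma r/8}>2\tau.$$
The last inequality holds when $C_3$ is large.

**Step 4: the union bound.** For large $C_3$, the number of polyhedra times $2^{q+1}$ is at most $5^J2^{2q+1}\cdot3re^{\gamma r}\le e^m$. By (11) and $\alpha=\epsilon/100$,
$$(1-2\alpha)m-d\ge\epsilon m/4\ \text{ if }\rho\ge1+\epsilon,\qquad(1-2\alpha)m-2d\ge\epsilon m/4\ \text{ if }\rho\ge2+\epsilon.$$

Fix $W$ and $v$. Lemma 4 and (13) show that $\mathcal B$ occurs for some $\tilde U$ and some $\mathcal P$ with probability at most
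$$(C_2\,\xi^{\epsilon/4})^m,\qquad C_2=5^5e^{18}C_1\cdot50/\epsilon.$$
The constant $C_2$ depends only on $\epsilon$. Choose $\xi\le1/C_1$ with $C_2\xi^{\epsilon/4}\le1/e$.

Add the probability of too few marks, and sum over $W$ and $v$. Since $\rho r_0\ge C_3\log(2K)$, the total is at most
$$2ST(5T/\theta)^Je^{-\alpha^2\rho Jr_0}\le K^{-J}$$
for large $C_3$. Assume from now on that none of these events occurs.

**Step 5: the sampling inequality.** Suppose that (3) fails for an admissible $y$, which in case (c) is the given input. Then there is $z\in\mathcal Y$ with $\|z\|=1$ and $|Z_i(t_{i\ell})|<1/\Gamma$ at all spikes of $y$.

Some $t_1\in[\epsilon K,T-\epsilon K]$ has $\|z(t_1)\|\ge\epsilon$. For periodic inputs, this interval contains a period. For sums of sincs, the coefficients are values taken inside the interval, and outside it each sinc has modulus at most $1/(\pi\epsilon K)$.

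By Bernstein's inequality, one component of $z$ has constant sign and modulus at least $\epsilon/2$ on $|t-t_1|\le\epsilon/(2\pi)$. At one endpoint $t_2$ of this interval, therefore, $M:=\|Z(t_2)\|\ge\epsilon^2/13$. Define
$$D(t)=\frac{Z(t)\operatorname{sinc}(\alpha(t-t_2))}{M+1/\alpha}.$$
Since $\|Z(t)\|\le M+|t-t_2|$, we have $\|D\|\le1$. Also, $D$ has spectrum in $[-(1+\alpha)\pi,(1+\alpha)\pi]$, $|D_i|\le|Z_i|$, and $\|D(t_2)\|\ge2b$.

Choose $\varphi$ with $|\varphi(D(t_2))|\ge b$. Apply Lemma 2 to $\varphi(D)$, centred at the integer nearest to $t_2$. It provides a radius $r$ and a $q$-grid. The corresponding interval is a window because $4r\le R\le\epsilon K$.

Let $p=QD\in V$. On the grid,
$$|\varphi(p)|\ge e^{-\gamma r/7}-e^{-\gamma r}\ge e^{-\gamma r/4},$$
so $p$ belongs to one of the polyhedra. At every spike of channel $i$ in $W^+$, we have $|p_i|\le1/\Gamma+e^{-\gamma r}\le\tau$.

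Take $(v,\tilde U)$ approximating $y$ on this window. At least $(1-\alpha)m$ channels are marked, and by Step 2 each has a spike within $\xi$ of $t_i$. Thus $\mathcal B$ occurs, a contradiction. ∎

### Proof of Theorem 2

We repeat the five steps on cubes. Keep $\xi,\theta,\mu_0,b,q$, take $S$ from Lemma 2 with $\nu=3$, and put $r_0=\lceil C_3\log(2JK)\rceil$. For large $C$, every radius $r\le2^Sr_0$ satisfies
$$12r\le\min(L^2,M_1,M_2,\epsilon K),\qquad e^{\gamma r}\le\Gamma:=(JK)^C,$$
and also $36/L\le\xi/2$.

A window is now a time window times a half-open spatial square of side $2r$ with integer centre. We use only its $(2rL)^2$ pixels, which are distinct machines. Put $w_i=\rho/L^2$, $m_i=2rw_i$ and $V=\mathcal T_r^{\otimes3}$, and let $p_i$ be the restriction of $p$ to pixel $i$. Then $m_i\le\min(l_i,1/2)$ and $m=8\rho r^3$. Inequality (11) holds because $(1+4\alpha)^3\le1+13\alpha$.

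*Step 1.* At each time, apply $Q$ in the two spatial variables. Its range has dimension $J'\le5r^2$, and it increases neither norms nor Lipschitz constants in time. On the square, it changes $Y(t_-)$ and $U(t)$ by at most $Te^{-\gamma r}\le\theta/4$.

Covering the images at accuracy $\theta/2$ gives $|\mathcal N_1|\le(5T/\theta)^{J'}$. Use (12) with $J'$ in place of $J$, taking $a=\theta/2$ in case (a) and $a=1$ in case (b). In case (b), the classes have diameter at most 2 and are refined as before, using the three-variable map $Q$. Since $8J'r\le5m$, (13) still holds.

*Step 2* is unchanged.

*Step 3.* Define the polyhedra by $s_gp(g)\ge e^{-\gamma r/4}$ on a three-dimensional $q$-grid. A uniformly random pixel and time have three independent coordinates. Move them, one at a time, to the grid point of their cell. Three applications of Lemma 3(i) give $|p_i(t)|\ge e^{-5\gamma r/8}>2\tau$, except with probability $36/L+\xi/2\le\xi$. This proves (9).

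*Step 4.* The number of polyhedra times $2^{q^3+1}$ is again at most $e^m$. There are at most $JT$ centres modulo the spatial periods. For large $C_3$, the total failure probability is at most
$$\sum_r2JT(5T/\theta)^{5r^2}e^{-4\alpha^2r^3}\le1/(JK).$$

*Step 5.* Let $M$ be the maximum of $|Z(\cdot,t_2)|$ over space, attained at $s^*$, and define $D$ as before. Apply Lemma 2 to $D$ itself, centred at the integer point nearest to $(s^*,t_2)$. The polynomial $p=QD$ gives the same contradiction. ∎

## Appendix C. Proof of Theorem 3

The common rate satisfies $\lambda\le2\rho J/I$. Put $g=(\log K)/(80\rho)$ and $p=4\lambda g$. Then $Ip\le(J\log K)/10$ and $p\to0$.

Consider the constant inputs $Av$ with $v\in K^{-1/2}\mathbb Z^J$ and $\|v\|\le\mu/(2J)$. They have norm at most $\mu/2$, and for large $K$ there are at least $K^{J/4}$ of them.

Call $v$ *silent* if every phase $\phi_i(K/2)$ is farther than $2\lambda g$ from $\mathbb Z$. In that case no machine fires within $g$ of $K/2$. Each $v$ is silent with probability $(1-p)^I\ge K^{-J/5}$, so the expected number of silent vectors tends to infinity.

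For $v\ne v'$, the two phases of machine $i$ differ by $\lambda(K/2)a_i^\top(v-v')$. This variable has a log-concave, hence unimodal, density bounded by $1/(\lambda\sqrt K)$. Modulo one, its density is therefore at most $1+1/(\lambda\sqrt K)$. The first phase modulo one is uniform and independent of $a_i$. Thus both vectors are silent with probability at most
$$\Bigl((1-p)^2+\frac{p^2}{\lambda\sqrt K}\Bigr)^I=(1+o(1))(1-p)^{2I},$$
because $Ip^2/\lambda=O(\log^2K)$. By Chebyshev's inequality, a silent $v$ exists with probability tending to one. Let $y=Av$.

Put $k=2\lfloor g/6\rfloor$ and $l=2\lfloor K/(2k)\rfloor$, and define
$$F(t)=\left(\frac{\sin(\pi l(t-K/2)/K)}{l\sin(\pi(t-K/2)/K)}\right)^k.$$
This trigonometric polynomial has period $K$ and degree $k(l-1)/2\le(K-1)/2$. It satisfies $F(0)=0$ and $F(K/2)=1$.

For $t\in[0,T]$ with $|t-K/2|\ge g$, we have $|F(t)|\le(K/(2lg))^k\le3^{-k}$, using $T\le1.4K$ and $l\ge K/(2k)$. In particular, $\|F'\|\ge1/(2g)$.

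Choose $v_0\in E$ with $\|v_0\|=1$, and let $y'=y+aF'v_0$. Almost surely, no phase of $y$ at time $T$ is an integer. For small $a>0$, the input $y'$ is therefore admissible and has the same spike counts as $y$.

At each spike of $y$, the phase changes by at most $\lambda a3^{-k}$, and its slope is at least $\lambda/2$. The spike thus moves by at most
$$2a3^{-k}\le36\,g\,3^{-g/3}\,\|y-y'\|\le K^{-1/(250\rho)}\|y-y'\|$$
for large $K$, since $(\log3)/240>1/250$. ∎

## References

[1] K. Adam, A. Scholefield and M. Vetterli, "Asynchrony increases efficiency: Time encoding of videos and low-rank signals," *IEEE Trans. Signal Process.*, vol. 70, 2022. arXiv:2104.14511.

[2] M. Pacholska, K. Adam, A. Scholefield and M. Vetterli, "Matrix recovery from bilinear and quadratic measurements," arXiv:2001.04933.

[3] K. Adam, A. Scholefield and M. Vetterli, "How asynchronous events encode video," arXiv:2206.04341.

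[4] A. A. Lazar and L. T. Tóth, "Perfect recovery and sensitivity analysis of time encoded bandlimited signals," *IEEE Trans. Circuits Syst. I*, vol. 51, 2004.

[5] K. Adam, A. Scholefield and M. Vetterli, "Sampling and reconstruction of bandlimited signals with multi-channel time encoding," arXiv:1907.05673.

[6] K. Adam, A. Scholefield and M. Vetterli, "Encoding and decoding mixed bandlimited signals using spiking integrate-and-fire neurons," *Proc. ICASSP*, 2020. arXiv:1910.09413.

[7] D. Gontier and M. Vetterli, "Sampling based on timing: Time encoding machines on shift-invariant subspaces," *Appl. Comput. Harmon. Anal.*, vol. 36, 2014.

[8] D. Carbajal and J. L. Romero, "Model agnostic signal encoding by leaky integrate and fire, performance and uncertainty," arXiv:2412.12994.

[9] H. Naaman, Y. Kvich and Y. C. Eldar, "Time-based sampling in shift-invariant spaces," arXiv:2611.38969.

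[10] N. T. Thao and M. Miśkowicz, "Bandlimited signal reconstruction from orthogonally-projected data," arXiv:2505.08963.

[11] R. F. Bass and K. Gröchenig, "Relevant sampling of band-limited functions," arXiv:1203.0146.

[12] C. Xu and L. Jacques, "Quantized compressive sensing with RIP matrices: The benefit of dithering," arXiv:1801.05870.

[13] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[14] A. J. Macintyre and W. H. J. Fuchs, "Inequalities for the logarithmic derivatives of a polynomial," *J. London Math. Soc.*, vol. 15, 1940.

[15] M. Fickus and D. G. Mixon, "Numerically erasure-robust frames," *Linear Algebra Appl.*, vol. 437, 2012.
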